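# Mixed equilibrium problems need quadratically more communication than distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed equilibrium problem (MEP) is considered over a network of $n$ agents. The local bifunctions are $L$-Lipschitz, the decision set has diameter $D$, and only the sum of the bifunctions is monotone. In distributed convex optimization, local computation reduces the number of communication rounds needed for accuracy $\varepsilon$ from order $(LD/\varepsilon)^2$ to order $LD/\varepsilon$. We prove that no such acceleration exists for MEPs. In high dimension, the worst-case number of rounds on $U$-strongly connected digraphs is of exact order $nU(LD/\varepsilon)^2$. The lower bound holds for all randomized protocols, even if every agent knows its bifunction completely, computes without limit, and sends messages whose length is exponential in the dimension. The same construction determines the minimax dynamic regret. If the environment consists of $S$ stationary pieces, this regret is of order $LD\min\{T,\sqrt{nUST}\}$, whereas it is $\mathcal O(nULDS\ln T)$ when every local bifunction is monotone. In particular, regret of order $\sqrt T$ is unavoidable even if the environment never changes.

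## 1 Introduction

An equilibrium problem asks for a point $x^*$ such that $f(x^*,y)\ge0$ for every feasible $y$, where $f$ is a bifunction [2]. It is called a mixed equilibrium problem (MEP) when $f$ is the sum of bifunctions $f_i$ held by different agents. The choice $f_i(x,y)=\psi_i(y)-\psi_i(x)$ gives distributed optimization, and $f_i(x,y)=\langle F_i(x),y-x\rangle$ gives variational inequalities and Nash equilibrium seeking.

Xu, Lu, Wang and Zhu [1] introduced online MEPs over time-varying digraphs. They assume that each $f_i$ is Lipschitz and is convex in its second argument, and they impose monotonicity only on the sum. Their algorithms use one local gradient per round and attain sublinear dynamic regret, with an exponent of $T$ above $1/2$ (see Remark 3). They leave open whether convergence can be accelerated, and they also raise the issue of limited bandwidth.

Distributed optimization gives good reason to expect acceleration. For Lipschitz convex functions, the subgradient method needs order $\varepsilon^{-2}$ rounds. Agents that solve local subproblems need only order $\varepsilon^{-1}$ rounds [3], [4]. Operator splitting extends this to all MEPs whose local bifunctions are individually monotone. The question is whether it extends to the class in [1].

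Existing lower bounds do not decide this question. Arjevani and Shamir [5] and Scaman et al. [4] prove bounds of order $\varepsilon^{-1}$ for algorithms whose iterates stay in prescribed linear spans. Removing such restrictions for more than one round is posed as a problem in [5]. Work on distributed variational inequalities and saddle problems [6]–[9] treats Lipschitz operators accessed through an oracle. Regret lower bounds for networks, such as [10], use losses that keep changing. Unconditional communication bounds for Nash equilibria [11] concern games that are not monotone.

This paper answers the question in the negative. The contributions are as follows.

1) We prove that MEPs in the class of [1] require order $nU(LD/\varepsilon)^2$ rounds, with no logarithmic loss. This squares the dependence on accuracy in the lower bounds of [4], [5]. Moreover, no span condition or oracle model is assumed. The only restriction is on message length, which may be exponential in the dimension.

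2) We determine the minimax dynamic regret up to an absolute constant. With complete local information and $S$ stationary pieces, it is as large as with one gradient per round and arbitrary variation of the same path budget. Thus a time-invariant MEP can force regret $\sqrt T$, while time-invariant distributed optimization admits regret $\ln T$.

3) The proof splits a pointer-chasing problem into two bounded operators whose sum is monotone for every choice of pointers. It rests on a sign cancellation along incorrect paths and on a three-point inequality that turns the operators into Lipschitz bifunctions.

The surrounding tools are classical: pointer chasing and round elimination [12]–[14], two-party simulation of networks [15], and $\ell_1$ decoding with incoherent vectors [16]. The upper bounds combine standard methods and are proved here to establish sharpness.

Section 2 formulates the problem. Section 3 gives the lower bound and Section 4 the upper bounds. Section 5 contains examples, and Section 6 concludes. Proofs are in the Appendix.

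***Notations.*** $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $P_\Omega$ is the projection onto $\Omega$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences, while subscripted constants are fixed. The symbol $\mathcal O$ hides only absolute constants.

## 2 Problem formulation

### 2.1 Basic graph theory

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over digraphs $\mathcal G(t)$, $t=0,1,\dots$. A *journey* is a directed path whose edges are present in strictly increasing rounds.

**Assumption 1.** $\mathcal G(t)$ is $U$-strongly connected: for each integer $k\ge0$, the union of the graphs over $[kU,(k+1)U)$ is strongly connected.

**Definition 1.** The graph sequence has *flooding time* $\tau$ if each window $[k\tau,(k+1)\tau)$ contains a journey from every agent to every other agent. It has *separation* $\Delta$ if there are disjoint sets $\mathcal V_1,\mathcal V_2$ with $|\mathcal V_1|=|\mathcal V_2|\ge n/3$ such that no interval $[k\Delta,(k+1)\Delta-1)$ contains a journey from one set to the other.

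**Lemma 1.** Under Assumption 1, one can take $\tau=(n-1)U$. For all $n$ and $U$, some sequence satisfying Assumption 1 carries doubly stochastic weights and has separation $\Delta\in[nU/4,nU]$.

**Proof.** See Appendix A. □

### 2.2 Online MEPs with complete local information

At time $t$, agent $i$ has a bifunction $f_i^t:\Omega\times\Omega\to\mathbb R$ and a constraint map $g_i^t:\Omega\to\mathbb R^h$, where $\Omega\subset\mathbb R^m$. Put
$$f^t=\frac1n\sum_{i}f_i^t,\qquad g^t=\frac1n\sum_i g_i^t,\qquad \mathcal X^t=\{x\in\Omega: g^t(x)\le0\}.$$
The factor $1/n$ is only a change of normalization from [1]. The MEP is
$$\text{find }x_t^*\in\mathcal X^t\text{ such that }f^t(x_t^*,y)\ge0\quad\text{for all }y\in\mathcal X^t. \tag{1}$$

**Assumption 2.** For all $i$ and $t$:

(i) $\Omega$ is convex and compact with diameter at most $D$, and $\mathcal X^t\ne\emptyset$;

(ii) $f_i^t(x,x)=0$, $f_i^t(x,\cdot)$ is convex, and $f_i^t$ is $L$-Lipschitz in each argument;

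(iii) the components of $g_i^t$ are convex, $L$-Lipschitz, and at most $LD$ in absolute value.

**Assumption 3.** $f^t$ is monotone: $f^t(x,y)+f^t(y,x)\le0$ for all $x,y\in\Omega$.

A solution of (1) exists by Ky Fan's inequality [17]. Subgradients are taken from convex $L$-Lipschitz extensions to $\mathbb R^m$, so their norms are at most $L$.

**Definition 2.** In round $t$ of a *$b$-bit protocol*, agent $i$ first chooses $x_i(t)\in\Omega$. It then learns the entire functions $f_i^t,g_i^t$ and sends $b$ bits along each outgoing edge. Decisions and messages are arbitrary functions of the agent's history and of shared and private random coins. The set $\Omega$, the graph sequence and all parameters are public.

Some limit on $b$ is necessary, since otherwise the agents could transmit their bifunctions. Following [1], the dynamic regret and the path length are
$$\mathcal R_{i,T}=-\sum_{t<T}f^t(x_i(t),x_t^*),\qquad \Theta_T=\sum_{t<T-1}\|x_{t+1}^*-x_t^*\|.$$
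A problem has *$S$ stationary pieces* if $[0,T)$ splits into at most $S$ intervals on which the data and the chosen solution are constant. In that case $\Theta_T\le(S-1)D$.

For a time-invariant problem, $x\in\Omega$ is an *$\varepsilon$-solution* if all components of $g(x)$ are at most $\varepsilon$ and $f(y,x)\le\varepsilon$ for all $y\in\mathcal X$.

**Remark 1.** Our lower bound concerns $f(x^*,x)$. This is at most $\max_{y\in\mathcal X}f(y,x)$. By monotonicity, it is also at most $-f(x,x^*)\le\max_{y\in\mathcal X}\{-f(x,y)\}$. The bound therefore covers the weak gap, the regret and the strong gap together.

**Problem 1.** Over all protocols, determine the number of rounds needed for an $\varepsilon$-solution and the smallest achievable dynamic regret.

## 3 Lower bounds for strategies involving complete local information

### 3.1 The design of the hard instance

Fix integers $N,B\ge2$. Let $\mathcal W$ be the node set of the complete $B$-ary tree of depth $N$ with root $o$, and let $\mathrm{ch}(w)$ be the set of children of $w$. Each internal node has a *pointer* $p(w)\in\mathrm{ch}(w)$. Player 1 owns the pointers at even depths, and player 2 owns those at odd depths. Following the pointers from $o$ gives the *true path*, which ends at the *true leaf* $\ell$.

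For $j\in\{1,2\}$, let $\mathcal S_j$ be the set of nodes reachable from $o$ without disobeying a pointer of player $j$. Define
$$\mathcal P_j=\{p(w):w\in\mathcal S_j\text{ is owned by }j\},\qquad \sigma_j(v)=\begin{cases}-1,&v\in\mathcal S_j,\\ 2,&v\notin\mathcal S_j.\end{cases}$$
These objects depend only on player $j$'s pointers, and $\mathcal S_1\cap\mathcal S_2$ is the true path.

*Step 1: operators on the tree.* Let $z^v\in\mathbb R^{\mathcal W}$ be the indicator of the path from $o$ to $v$, and let $K=\mathrm{conv}\{z^v:v\in\mathcal W\}$. A point $x\in K$ lists the visiting probabilities of a random path that may stop at any node. Hence
$$x_o=1,\qquad \sum_{v\in \mathrm{ch}(w)}x_v\le x_w,\qquad \|x\|^2\le\|x\|_1\le2N.$$
For $v\in\mathrm{ch}(w)$, let $q_v(x)=x_v/x_w$, with $0/0=0$. Put
$$\theta(q)=[2q-1]_+,\qquad k_{j,v}(q)=\sigma_j(v)\theta(q)-6\cdot\mathbf 1[v\in\mathcal P_j]\,(1-q). \tag{2}$$
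Define $F_j:K\to\mathbb R^{\mathcal W}$ by
$$\langle F_j(x),z\rangle=\sum_w\sum_{v\in\mathrm{ch}(w)}k_{j,v}(q_v(x))\,(x_wz_v-x_vz_w),\qquad z\in\mathbb R^{\mathcal W}. \tag{3}$$
Note that $\langle F_j(x),x\rangle=0$. Write
$$F=F_1+F_2,\qquad M(x,z)=\langle F(x)-F(z),x-z\rangle.$$

*Step 2: reduction of the dimension.* Let $C_0\ge1$ be the constant in Lemmas 2 and 3 below, and let $c_1>0$ be sufficiently small. Set
$$\mu=\frac1{8N},\qquad \Lambda=\frac{16C_0^2}{\mu},\qquad \eta=\frac{c_1}{N^5},\qquad \gamma=\frac{\eta^2}{N},\qquad s=\frac{4N}\gamma,\qquad \nu=\frac{\eta}{4s}.$$
Choose unit vectors $a_w\in\mathbb R^m$, $w\in\mathcal W$, with $|\langle a_w,a_v\rangle|\le\nu$ for $w\ne v$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability when $m>4\nu^{-2}\ln|\mathcal W|$. It therefore suffices that
$$m\ge C_1N^{35}\ln B. \tag{4}$$
Let $Ax=\sum_wx_wa_w$ and $\Omega_0=AK$. For each $\xi\in\Omega_0$, fix
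$$X(\xi)\in\arg\min_{x\in K}\Big\{\tfrac12\|\xi-Ax\|^2+\gamma\sum_wx_w\Big\},\qquad r(\xi)=\xi-AX(\xi). \tag{5}$$
The set $\Omega_0$ and the maps $X,r$ do not depend on the pointers. Define
$$G_j(\xi)=AF_j(X(\xi))+\Lambda r(\xi)+\mu\xi. \tag{6}$$

*Step 3: bifunctions.* Let $\omega$ have a smooth symmetric density supported in the unit ball of $\mathbb R^m$. Define
$$\varphi_j(\xi,\xi')=\mathbb E_\omega\max_{\zeta\in\Omega_0}\big\{\langle G_j(\zeta),\xi'+\eta\omega-\zeta\rangle-4C_0\|\zeta-\xi\|\big\},\qquad \varphi=\varphi_1+\varphi_2. \tag{7}$$
The maximum is a McShane envelope [18]. The expectation serves only to give the differentiability required in [1].

**Remark 2.** An edge term in (3) is a planar rotation whose speed depends on $q_v$. It is monotone whenever its coefficient is nondecreasing. Each player pushes mass along the dominant path for as long as that path agrees with its own pointers. Consecutive rotations then nearly cancel, so $\|F_j\|$ is bounded independently of $N$.

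This push is not monotone. However, $\sigma_1+\sigma_2$ is negative only on the true path, where the pointer term in (2) repairs it. On every other path, a player that detects an error outweighs a player that does not.

### 3.2 The lower bound analysis

The first lemma shows that the sum is monotone and singles out the true leaf.

**Lemma 2.** For all pointers and all $x,z\in K$:

(i) $M(x,z)\ge0$;

(ii) $\langle F(z^\ell),x\rangle=2(1-x_\ell)$;

(iii) $\|F_j(x)-F_j(z)\|\le C_0\|x-z\|$, and $F_j(x)$ is supported on $\mathrm{supp}(x)\cup p(\mathrm{supp}(x))$.

**Proof.** See Appendix B. □

The next lemma is the central estimate. Since $\|z\|$ can be of order $\sqrt N$, Lemma 2(iii) alone would lose a factor $\sqrt N$ in (8).

**Lemma 3.** For all $u,x,z\in K$, we have $\|F_j(x)\|\le C_0$ and
$$|\langle F_j(u)-F_j(x),z\rangle|\le C_0\|u-x\|+\tfrac14M(x,z). \tag{8}$$

**Proof.** See Appendix C. □

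The following two lemmas carry these properties to $\mathbb R^m$.

**Lemma 4.** (i) If $u,v$ are $4s$-sparse, then $|\langle Au,Av\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$.

(ii) For $\xi\in\Omega_0$, the vector $X(\xi)$ is $s$-sparse, $\|r(\xi)\|\le2\eta$, and $\|\xi\|\le2\sqrt N$.

(iii) For $\xi,\xi'\in\Omega_0$ and $e=r(\xi)-r(\xi')$,
$$\langle e,\xi-\xi'\rangle\ge\|e\|^2,\qquad \|X(\xi)-X(\xi')\|\le2\|\xi-\xi'\|.$$

**Proof.** See Appendix D. □

**Lemma 5.** Each $\varphi_j$ depends only on player $j$'s pointers and vanishes on the diagonal. It is $4C_0$-Lipschitz in each argument, and convex and smooth in the second. For $\xi,\xi'\in\Omega_0$,
$$\varphi(\xi,\xi')+\varphi(\xi',\xi)\le-\mu\|\xi-\xi'\|^2. \tag{9}$$
The unique equilibrium $\xi^*$ of $\varphi$ on $\Omega_0$ satisfies
$$\varphi(\xi^*,\xi)\ge\tfrac34-X_\ell(\xi). \tag{10}$$

**Proof.** See Appendix E. □

By (10), an approximate solution reveals the true leaf. The next lemma is a form of round elimination [13], [14].

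**Lemma 6.** Let the pointers be independent and uniform. Suppose that the players alternately send $k\le N-2$ messages of $\beta$ bits, starting with the player that does not own the root. Then a designated player can name $\ell$ with probability at most $1/B+k\sqrt{\beta/B}$.

**Proof.** See Appendix F. □

We can now state the main result.

**Theorem 1.** There are absolute constants $c_2,C_2>0$ with the following property. Let the graph sequence have separation $\Delta$, let $1\le S\le T$, and suppose that
$$H=\Big\lceil\frac{T}{S\Delta}\Big\rceil,\qquad m\ge C_2H^{36}\ln(n\Delta b).$$
For all $L,D>0$, there are a polytope $\Omega\subset\mathbb R^m$ and a finitely supported distribution over problems on $\Omega$ that satisfy Assumptions 2–3 and have $S$ stationary pieces. Under this distribution, every $b$-bit protocol satisfies
$$\Pr\Big[f^t(x_t^*,x_i(t))\ge\frac{c_2LD}{\sqrt H}\Big]\ge\frac12\qquad\text{for all }i\in\mathcal V,\ t<T, \tag{11}$$
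and
$$\mathbb E\,\mathcal R_{i,T}\ge\frac{c_2}3\,LD\min\{T,\sqrt{\Delta ST}\}. \tag{12}$$
In these problems $g_i^t\equiv0$, each $f_i^t(x,\cdot)$ is smooth, and each $f^t$ is strongly monotone.

**Proof.** See Appendix G. □

**Remark 3.** These instances satisfy Assumptions 2 and 3 of [1]. The regret bound there has the form $T^{1+a_1-2a_2}+T^{a_1}\Theta_T$, for step-size exponents $a_2<a_1<2a_2$. Its proof bounds $\sum_t(t+1)^{-2a_2}$ by a multiple of $T^{1-2a_2}$, which requires $a_2<1/2$. The first exponent is then larger than $1/2$. Theorem 1 shows that no dimension-free bound has an exponent below $1/2$, even for $\Theta_T=0$.

**Remark 4.** The dimension condition permits $b$ as large as $\exp(m/(C_2H^{36}))/(n\Delta)$. For large $m$, exchanging Jacobians or any other polynomial-size description therefore does not help. The exponent 36 has not been optimized.

## 4 Distributed strategies attaining the bounds

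### 4.1 The design of the distributed algorithms

Time is divided into windows of $\tau$ rounds. In each window, every agent floods one rounded packet, so all agents can maintain a common iterate. Let $R=LD/\varepsilon\ge2$. Subgradients are rounded towards zero, which preserves their norm bounds.

*Algorithm 1 (time-invariant problems).* This is Polyak's switching method [19]. At the iterate $x_k$, agent $i$ floods $g_i(x_k)$ to accuracy $\varepsilon/8$. It also floods subgradients at $x_k$ of $f_i(x_k,\cdot)$ and of the components of $g_i$, to accuracy $\varepsilon/(8D)$.

Step $k$ is *productive* if all averaged constraint values are at most $7\varepsilon/8$. In that case, $v_k$ is the averaged bifunction subgradient. Otherwise, $v_k$ is the averaged subgradient of a component exceeding this threshold. The agents perform $k_0=\lceil4R^2\rceil$ updates
$$x_{k+1}=P_\Omega\Big(x_k-\frac{D}{L\sqrt{k_0}}v_k\Big)$$
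and output the mean of the productive iterates.

*Algorithm 2 (online problems).* This is online gradient descent [20], interleaved as in [21]. Let $\Theta\ge\Theta_T$ be given. Throughout window $k$, all agents play $x_k$, where $x_0=x_1\in\Omega$. Each agent sums its subgradients over the window and floods the sum in the next window, to accuracy $\tau L/T$. With $v_k$ the average of these sums,
$$x_{k+2}=P_\Omega(x_k-\alpha v_k),\qquad \alpha=\frac{\sqrt{D(D+\Theta)}}{L\sqrt{\tau T}}.$$

*Algorithm 3 (monotone local bifunctions).* This is Peaceman–Rachford splitting with Halpern averaging. Let $\lambda=L/D$. Let $J_i(s_i)$ be the point $x\in\Omega$ satisfying
$$f_i(x,y)+\lambda\langle x-s_i,y-x\rangle\ge0\quad\text{for all }y\in\Omega. \tag{13}$$
On $(\mathbb R^m)^n$, let $J=(J_1,\dots,J_n)$, let $\Pi$ replace every block by the average, and put $\mathcal T=(2\Pi-I)(2J-I)$. Starting from $\mathbf s^0=(x_0,\dots,x_0)$ with $x_0\in\Omega$, iterate
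$$\mathbf s^{k+1}=\frac1{k+2}\mathbf s^0+\frac{k+1}{k+2}\mathcal T\mathbf s^k.$$
One iteration takes one window and uses the bifunctions of that window's first round. The agents flood $J_i(s_i^k)$ to accuracy $D/T^2$ and play the projected average in the next window. An agent whose bifunction differs from the one used in the previous window also floods a flag, upon which all agents restart.

### 4.2 The convergence analysis

**Theorem 2.** Let Assumptions 2–3 hold, and let the flooding time be $\tau$.

(i) For a time-invariant problem, Algorithm 1 gives every agent an $\varepsilon$-solution in $\tau\lceil4R^2\rceil$ rounds, with $b=\mathcal O(n(h+1)m\ln(mR))$.

(ii) Without inequality constraints, Algorithm 2 gives
$$\mathcal R_{i,T}\le\min\Big\{LDT,\ 6L\sqrt{\tau TD(D+\Theta)}\Big\}.$$

(iii) Suppose that there are no inequality constraints and that every $f_i^t$ is monotone. If the current stationary piece began at $t_0$, then Algorithm 3 gives
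$$\max_{y\in\Omega}\{-f^t(x_i(t),y)\}\le \frac{C\tau LD}{t-t_0+1}.$$
With $S$ stationary pieces, $\mathcal R_{i,T}\le C\tau LDS\ln(2T)$.

In (ii) and (iii), $b=\mathcal O(nm\ln(2mT))$ suffices.

**Proof.** See Appendix H. □

**Corollary 1.** Suppose that $m$ and $b$ meet the requirements of Theorems 1 and 2, and that $R$ exceeds an absolute constant. In the worst case under Assumptions 1–3, the following hold.

(i) The number of rounds needed to obtain an $\varepsilon$-solution with probability $2/3$ is between $c\,nUR^2$ and $C\,nUR^2$. Here $m\ge CR^{72}\ln(nUb)$ suffices.

(ii) Without inequality constraints, the minimax expected regret for $S$ stationary pieces is of exact order $LD\min\{T,\sqrt{nUST}\}$.

**Proof.** Use Lemma 1. For the lower bound in (i), apply (11) with $S=1$, $H=\lfloor c_2^2R^2/2\rfloor$ and $T=\Delta H$. For the upper bound in (ii), take $\Theta=(S-1)D$. □

**Remark 5.** For problems without inequality constraints, the comparison is as follows.

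| Monotonicity | Rounds for an $\varepsilon$-solution | Regret with $S$ stationary pieces |
|---|---|---|
| Every $f_i$ (includes distributed optimization) | $\mathcal O(nU\,LD/\varepsilon)$ | $\mathcal O(nU\,LD\,S\ln T)$ |
| Only the sum (the class of [1]) | exact order $nU(LD/\varepsilon)^2$ | exact order $LD\min\{T,\sqrt{nUST}\}$ |

## 5 Examples

**Example 1.** Local monotonicity fails in ordinary applications. In the Nash–Cournot game of [1], $f_i(x,y)=(\kappa_i+x_i+\sum_kx_k)(y_i-x_i)$, where $\kappa_i$ does not depend on $x$. With $d=x-y$,
$$f_i(x,y)+f_i(y,x)=-d_i\Big(d_i+\sum_kd_k\Big).$$
The sum over $i$ is nonpositive. The $i$th term, however, equals $1$ when $d_i=1$, one other entry is $-3$, and the remaining entries vanish.

**Example 2.** The hard instance also gives lower bounds for two related problems.

First, the operators $G_j$ are bounded and continuous, and their sum is strongly monotone. Using (23) in place of (10) shows that distributed variational inequalities with local operators bounded by $L$ need order $\Delta(LD/\varepsilon)^2$ rounds to reach Minty gap $\varepsilon$.

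Second, the instance in Appendix G has error level $\varepsilon_0=LD/(192C_0\sqrt N)$ and strong monotonicity modulus at least $\mu_f=8\varepsilon_0/D^2$. Strongly monotone MEPs can therefore require order $\Delta L^2/(\mu_f\varepsilon_0)$ rounds. This excludes dimension-free linear convergence for every protocol.

## 6 Conclusions

When only the sum of the local bifunctions is monotone, exchanging subgradients is optimal among all protocols, up to an absolute constant. Complete local knowledge, unlimited computation and very long messages do not improve the worst-case order of the round complexity or of the dynamic regret.

The construction uses a high-dimensional polytope. It remains to determine the smallest dimension in which the quadratic bound holds, and whether it holds for monotone games with product strategy sets.

## 7 Appendix

### A. Proof of Lemma 1

In each block of $U$ rounds, the set reached by journeys from a given agent gains a member, unless it is already $\mathcal V$. This proves the first claim.

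For the second claim, take the undirected path $1,\dots,n$, with its edges present only when $t\equiv U-1\pmod U$. Give each present edge weight $1/3$ and put the remaining weight on self-loops. Let $\mathcal V_1$ and $\mathcal V_2$ be the first and last $\lceil n/3\rceil$ agents. Their distance is $d=n-2\lceil n/3\rceil+1\ge n/4$. For $\Delta=dU$, each interval $[k\Delta,(k+1)\Delta-1)$ has only $d-1$ active rounds. □

### B. Proof of Lemma 2

(i) Let $k_v=k_{1,v}+k_{2,v}$. If $v\neq o$ is on the true path, then $k_v(q)=-2\theta(q)-6(1-q)$. Otherwise, $\sigma_1(v)+\sigma_2(v)\ge1$. In both cases $k_v-\theta$ is nondecreasing, since $\theta$ is nondecreasing and 2-Lipschitz.

Write $q_v=q_v(x)$ and $q_v'=q_v(z)$. Then $x_wz_v-x_vz_w=x_wz_w(q_v'-q_v)$, and $M(x,z)=-\langle F(x),z\rangle-\langle F(z),x\rangle$. Hence
$$M(x,z)=\sum_wx_wz_wM_w,\qquad M_w=\sum_{v\in\mathrm{ch}(w)}(k_v(q_v)-k_v(q_v'))(q_v-q_v')\ge\frac12\sum_{v\in\mathrm{ch}(w)}(\theta(q_v)-\theta(q_v'))^2. \tag{14}$$

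(ii) At $z^\ell$, each true edge has coefficient $k_v(1)=-2$. Any other child $v$ of a true node has $k_v(0)=0$, and nodes off the true path contribute nothing. The terms $2(x_w-x_v)$ telescope along the true path.

(iii) For $u,x\in K$ and $v\in\mathrm{ch}(w)$,
$$x_w\,(q_v(u)-q_v(x))=(u_v-x_v)-q_v(u)(u_w-x_w). \tag{15}$$
The edge $(w,v)$ contributes $x_wk_{j,v}(q_v)(-q_v,1)$ to the coordinates $(w,v)$ of $F_j(x)$. By (15), this is a $C$-Lipschitz function of $(x_w,x_v)$. It vanishes unless $q_v>1/2$ or $v=p(w)$.

For two given points, at most three children of each node therefore contribute. Each coordinate meets at most four contributing edges, which proves the Lipschitz bound. The support statement follows from the same description. □

### C. Proof of Lemma 3

Fix $j$, and in this proof abbreviate $\sigma=\sigma_j$ and $k_v=k_{j,v}$. Sums over $w$ range over internal nodes.

Let $\mathcal N_w=\{p(w)\}$ if $p(w)\in\mathcal P_j$, and let $\mathcal N_w=\mathrm{ch}(w)$ otherwise. Then $\sigma(v)=\sigma(w)$ for $v\in\mathcal N_w$. For nonnegative vectors $q,q'$ indexed by $\mathrm{ch}(w)$, each with sum at most one, define
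$$\Gamma_w(q,q')=1-\sum_{v\in\mathcal N_w}q_vq_v'\in[0,1].$$

*Step 1: a summation bound.* Let $Q\subseteq\mathcal W$ be closed under taking descendants. If $y,z\in K$ and $y_w\le\delta$ on $Q$, then
$$\sum_{w\in Q}y_wz_w\Gamma_w(q(y),q(z))\le2\delta. \tag{16}$$

To see this, draw independent random paths with visiting probabilities $y$ and $z$. The term at $w$ is the probability that both paths visit $w$ and share no child in $\mathcal N_w$. This happens at no more than two nodes: the last common node, and the node at which the common part leaves $\mathcal S_j$.

If it happens in $Q$, then both paths visit the same topmost node of $Q$. A path contains at most one such node, so the probability of this event is at most $\delta$. This proves (16). Taking $Q=\mathcal W$ gives
$$\sum_wz_w^2\,\Gamma_w(q(z),q(z))\le2. \tag{17}$$

*Step 2: local estimates.* Suppose that $\Gamma=\Gamma_w(q,q')<1/4$. Then some $v\in\mathcal N_w$ has $q_v\ge1-\Gamma$. Since $1-\Gamma\le q_v'+(1-q_v)$, also $q_v'\ge1-2\Gamma$. No other child belongs to $\mathcal P_j$. Consequently,
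$$k_v(q_v)=\sigma(w)-a(1-q_v),\qquad k_{v'}(q_{v'})=0\quad(v'\ne v), \tag{18}$$
where $a=2\sigma(w)+6\cdot\mathbf 1[v\in\mathcal P_j]$. The same formulas hold for every admissible vector whose $v$th entry is at least $1/2$.

Define
$$\rho_w(q,q')=\sum_{v\in\mathrm{ch}(w)}\big[k_v(q_v)(q_v'-q_v)+\sigma(v)q_vq_v'\big]-\sigma(w).$$
For all admissible $q,\tilde q,q'$, with $\Gamma=\Gamma_w(q,q')$ and $e=\|\tilde q-q\|_\infty$, we claim that
$$|\rho_w(q,q')|\le C\Gamma,\qquad |\rho_w(\tilde q,q')-\rho_w(q,q')|\le C(\Gamma+e)e. \tag{19}$$

At most three children have a nonzero coefficient $k_v$ at $q$ or $\tilde q$, and $\sum_vq_v'\le1$. Thus $\rho_w$ is bounded and is $C$-Lipschitz in $q$ for the maximum norm. This proves the first inequality when $\Gamma\ge1/4$, and the second when $\Gamma+e\ge1/4$.

In the remaining cases, (18) applies at the points concerned and gives
$$\rho_w(q,q')=-\sigma(w)(1-q_v')(1+q_v)-a(1-q_v)(q_v'-q_v)+\sum_{v'\ne v}\sigma(v')q_{v'}q_{v'}'.$$
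Both inequalities now follow from $1-q_v\le\Gamma$ and $\sum_{v'\ne v}q'_{v'}\le1-q_v'\le2\Gamma$.

Next let $q=q(x)$, $q'=q(z)$ and $\Gamma_w'=\Gamma_w(q',q')$. With $M_w$ from (14),
$$\Gamma_w(q,q')\le4\Gamma_w'+\sqrt{2M_w}. \tag{20}$$
This is clear if $\Gamma_w'\ge1/4$. Otherwise, choose $v\in\mathcal N_w$ with $q_v'\ge1-\Gamma_w'$. Then $\Gamma_w(q,q')\le(1-q_v)+\Gamma_w'$, and (14) gives
$$1-q_v\le1-\theta(q_v)\le1-\theta(q_v')+\sqrt{2M_w}\le2\Gamma_w'+\sqrt{2M_w}.$$

*Step 3: boundedness.* For $x\in K$, $q=q(x)$ and any $z\in\mathbb R^{\mathcal W}$, adding a telescoping sum to (3) gives
$$\begin{aligned}\langle F_j(x),z\rangle={}&\sum_wx_w\Big[\sum_{v\in\mathrm{ch}(w)}(k_v(q_v)-\sigma(v)q_v)z_v+\Big(\sigma(w)-\sum_{v\in\mathrm{ch}(w)}k_v(q_v)q_v\Big)z_w\Big]\\&-\sigma(o)z_o+\sum_{v\text{ leaf}}\sigma(v)x_vz_v.\end{aligned}$$
The coefficients inside the bracket have $\ell_1$ norm at most $C\Gamma_w(q,q)$. This follows from (18) when $\Gamma_w(q,q)<1/4$, and otherwise from the fact that this norm is always at most $C$. The last line is at most $3\|z\|$ in absolute value. The Cauchy–Schwarz inequality and (17) now give $|\langle F_j(x),z\rangle|\le C\|z\|$.

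*Step 4: proof of (8).* Telescoping with the opposite sign gives, for $y,z\in K$,
$$\langle F_j(y),z\rangle=\sum_wy_wz_w\rho_w(q(y),q(z))+\sigma(o)-\sum_{v\text{ leaf}}\sigma(v)y_vz_v.$$
We compare $y=u$ with $y=x$. Let $\delta=\|u-x\|>0$ and $Q=\{w:x_w\le\delta\}$. The leaf term changes by at most $2\delta$. Since $u_w\le2\delta$ on $Q$, (16) and (19) show that the nodes of $Q$ contribute at most $C\delta$ in absolute value at either point.

For an internal node $w\notin Q$, put
$$d_w=|u_w-x_w|+\max_{v\in\mathrm{ch}(w)}|u_v-x_v|.$$
Then $\sum_wd_w^2\le4\delta^2$ and $u_w\le2x_w$. By (15), $\|q(u)-q(x)\|_\infty\le d_w/x_w$ at this node. By (19) and (20), its contribution changes by at most
$$Cz_wd_w\Big(\Gamma_w'+\sqrt{M_w}+\frac{d_w}{x_w}\Big)\le Cz_wd_w\Gamma_w'+\frac14x_wz_wM_w+C\frac{d_w^2}{x_w},$$
where Young's inequality and $z_w\le1$ were used.

Sum over $w\notin Q$. The first terms total at most $C\delta$, by the Cauchy–Schwarz inequality and (17). The second terms total at most $M(x,z)/4$. The third terms total at most $C\delta$, because $x_w>\delta$. □

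### D. Proof of Lemma 4

(i) The difference is at most $\nu\|u\|_1\|v\|_1\le4s\nu\|u\|\|v\|$. In particular, $\|u\|/2\le\|Au\|\le2\|u\|$ for $4s$-sparse $u$.

(ii) The vertices of $K$ are $s$-sparse, so (i) gives $\|\xi\|\le2\sqrt N$. Write $\xi=Ax^0$ with $x^0\in K$, and let $x=X(\xi)$. Comparison with $x^0$ in (5) gives $\frac12\|r(\xi)\|^2\le2N\gamma=2\eta^2$.

The set $\mathcal H=\{w:x_w^0\ge\gamma/2\}$ contains the root, is closed under taking ancestors, and has at most $s$ elements. For $w\notin\mathcal H$, the $w$th partial derivative of the objective at $x$ is
$$\langle a_w,A(x-x^0)\rangle+\gamma\ge x_w-x_w^0-4N\nu+\gamma>0.$$
Setting all coordinates outside $\mathcal H$ to zero maps $K$ into $K$. First-order optimality therefore forces $x$ to vanish outside $\mathcal H$.

(iii) Let $x'=X(\xi')$. Adding the optimality conditions at $x$ and $x'$ gives $\langle e,A(x-x')\rangle\ge0$. Since $\xi-\xi'=A(x-x')+e$, we obtain the first inequality and $\|A(x-x')\|\le\|\xi-\xi'\|$. Now apply (i). □

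### E. Proof of Lemma 5

The constants $C$ below do not depend on $c_1$, which is chosen last. For $\xi,\xi'\in\Omega_0$, write $x=X(\xi)$, $x'=X(\xi')$, $e=r(\xi)-r(\xi')$ and $d=\|\xi-\xi'\|$. Let $G=G_1+G_2$. By Lemmas 2(iii) and 4(ii), all vectors to which Lemma 4(i) is applied are $4s$-sparse.

*Step 1: the operators.* Lemmas 2–4 give
$$\|G_j(\xi)\|\le2C_0+2\Lambda\eta+2\mu\sqrt N\le3C_0,\qquad \|G_j(\xi)-G_j(\xi')\|\le(4C_0+\Lambda+\mu)d\le2\Lambda d.$$
The stated convexity, smoothness and Lipschitz properties follow from (7).

Since $\|F(x)-F(x')\|\le4C_0d$ and $\xi-\xi'=A(x-x')+e$,
$$\begin{aligned}\langle G(\xi)-G(\xi'),\xi-\xi'\rangle&\ge M(x,x')-8C_0\eta d^2-8C_0d\|e\|+2\Lambda\|e\|^2+2\mu d^2\\&\ge(2\mu-8C_0\eta-8C_0^2/\Lambda)d^2\ge\mu d^2.\end{aligned} \tag{21}$$
Using $\langle F_j(x),x\rangle=0$, $\|r\|\le2\eta$ and $d\le4\sqrt N$, we also obtain
$$\big|\langle G_j(\xi),\xi'-\xi\rangle-\langle F_j(x),x'\rangle-\mu\langle\xi,\xi'-\xi\rangle\big|\le C\eta N^{3/2}. \tag{22}$$

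*Step 2: nearby points.* For $y\in\mathbb R^m$ and $\zeta\in\Omega_0$,
$$\langle G_j(\zeta),y-\zeta\rangle-\langle G_j(\xi),y-\xi\rangle\le(2\Lambda\|y-\xi\|+3C_0)\|\zeta-\xi\|.$$
We have $\eta\le1/(4\Lambda)$. If $d\le1/(4\Lambda)$, the maximum in (7) is therefore attained at $\zeta=\xi$ for every $\omega$. Hence $\varphi_j(\xi,\xi')=\langle G_j(\xi),\xi'-\xi\rangle$. In particular, $\varphi_j(\xi,\xi)=0$, and (21) proves (9) in this range.

*Step 3: distant points.* For any $\zeta\in\Omega_0$, apply (22) at $(\zeta,\xi')$, and then apply (8) with $u=X(\zeta)$ and $z=x'$. We have $\|u-x\|\le2\|\zeta-\xi\|$, and $\zeta\mapsto\mu\langle\zeta,\xi'-\zeta\rangle$ is 1-Lipschitz on $\Omega_0$. The terms in $\|\zeta-\xi\|$ thus total at most $3C_0\|\zeta-\xi\|$ and are absorbed by the penalty in (7). The perturbation $\eta\omega$ adds at most $3C_0\eta$. Therefore
$$\varphi_j(\xi,\xi')\le\langle F_j(x),x'\rangle+\tfrac14M(x,x')+\mu\langle\xi,\xi'-\xi\rangle+C\eta N^{3/2}.$$
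Add this inequality over $j=1,2$ and over both orders of the arguments. Since $\langle F(x),x'\rangle+\langle F(x'),x\rangle=-M(x,x')$, the terms in $M$ cancel:
$$\varphi(\xi,\xi')+\varphi(\xi',\xi)\le-2\mu d^2+C\eta N^{3/2}.$$
If $d>1/(4\Lambda)$, then $\mu d^2\ge cN^{-3}$. This exceeds the last term when $c_1$ is small, which completes the proof of (9).

*Step 4: the solution.* Let $\xi^\ell=Az^\ell$. By Lemma 4, $\|X(\xi^\ell)-z^\ell\|\le4\eta$. Choosing $\zeta=\xi^\ell$ in (7), and using (22) and Lemma 2, gives
$$\begin{aligned}\varphi(\xi^\ell,\xi)\ge\langle G(\xi^\ell),\xi-\xi^\ell\rangle&\ge2(1-x_\ell)-2\mu\langle z^\ell,z^\ell-x\rangle-C\eta N^{3/2}\\&\ge1-x_\ell-C\eta N^{3/2}.\end{aligned} \tag{23}$$
The last step uses $\langle z^\ell,z^\ell-x\rangle\le N(1-x_\ell)$.

An equilibrium $\xi^*$ exists by Ky Fan's inequality and is unique by (9). Since $\varphi(\xi^\ell,\xi^*)\le0$, (23) gives $1-X_\ell(\xi^*)\le C\eta N^{3/2}$. The only vertex of $K$ with a nonzero $\ell$th coordinate is $z^\ell$. Hence
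$$\|\xi^*-\xi^\ell\|\le2\eta+4\sqrt N\,(1-X_\ell(\xi^*))\le C\eta N^2.$$
Lipschitz continuity in the first argument and (23) now give $\varphi(\xi^*,\xi)\ge1-x_\ell-C\eta N^2$. This implies (10) for small $c_1$. □

### F. Proof of Lemma 6

We use induction on $k$, allowing shared and private coins and either owner of the root. For $k=0$, a guess is correct only if a specified pointer of the other player has a specified value. This has probability $1/B$.

Let $k\ge1$ and fix the coins. For each child $v$ of the root, let $Z_v$ be the first speaker's pointers in the subtree of $v$. Let $Y$ be the first message. Since the $Z_v$ are independent, their mutual informations with $Y$ satisfy $\sum_vI(Z_v;Y)\le\beta\ln2$.

The root pointer $V$ is uniform and independent of the speaker's input. Let $d(Y,V)$ be the total variation distance between the uniform law and the law of $Z_V$ given $(Y,V)$. The inequalities of Pinsker and Jensen give $\mathbb E\,d(Y,V)\le\sqrt{\beta/B}$.

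Fix $(Y,V)$. The two inputs remain independent, and the other player's pointers in the subtree of $V$ remain uniform. We obtain a protocol for depth $N-1$ as follows. The players place their inputs in that subtree and privately sample their remaining pointers from the conditional laws, arbitrarily if the conditioning event is null. They then send the last $k-1$ messages.

The new first speaker does not own the new root. On uniform inputs, the success probability is therefore at most $1/B+(k-1)\sqrt{\beta/B}$. Under the actual conditional law it is larger by at most $d(Y,V)$. Averaging completes the induction. □

### G. Proof of Theorem 1

Set
$$N=2H+2\le4H,\qquad \beta=n^2\Delta b,\qquad B=16N^2\beta.$$
For large $C_2$, condition (4) holds. Put $\kappa=4\sqrt N/D$ and $\Omega=\Omega_0/\kappa$.

Divide time into pieces of $\Delta H$ rounds. At most $S$ pieces meet $[0,T)$. Draw independent uniform pointers for each piece. During a piece, let
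$$f_i^t(x,y)=\frac{LD}{16C_0\sqrt N}\,\varphi_j(\kappa x,\kappa y)\qquad(i\in\mathcal V_j,\ j=1,2).$$
All other bifunctions and all constraint maps are zero. Lemmas 4 and 5 give Assumptions 2–3 and the additional properties in the theorem.

Fix a round $t$ and an agent $i$. We simulate the piece containing $t$ by two players. The agents' coins and the pointers of earlier pieces serve as shared randomness. Player $j$ knows the current bifunctions of $\mathcal V_j$. We maintain that, at the start of each window of $\Delta$ rounds, both players know all earlier messages.

By separation, nothing sent by one group during a window can affect the decisions or outgoing messages of the other group in that window. Player $j$ can therefore compute all messages sent by $\mathcal V_j$ in the window, using arbitrary placeholders for the other group's messages. The players exchange these lists, each of at most $\beta$ bits. Both can then compute the messages of all remaining agents, whose bifunctions are zero.

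After $2H=N-2$ messages, a designated player knows $x_i(t)$. That player names the leaf $v$ with $X_v(\kappa x_i(t))>1/2$, if one exists. There is at most one such leaf. By Lemma 6,
$$\Pr\big[X_\ell(\kappa x_i(t))>\tfrac12\big]\le\frac1B+N\sqrt{\beta/B}\le\frac12.$$
On the complementary event, (10) and $|\mathcal V_1|=|\mathcal V_2|\ge n/3$ give
$$f^t(x_t^*,x_i(t))\ge\frac{LD}{192C_0\sqrt N}\ge\frac{LD}{384C_0\sqrt H}.$$
This proves (11) with $c_2=1/(384C_0)$.

Finally, $-f^t(x_i(t),x_t^*)\ge f^t(x_t^*,x_i(t))\ge0$ always holds. Summing expectations and using $H\le2\max\{1,T/(S\Delta)\}$ proves (12). □

### H. Proof of Theorem 2

Each message contains at most $n$ packets, so the stated precisions give the bounds on $b$. For $x^+=P_\Omega(x-\alpha v)$ and $y\in\Omega$,
$$\langle v,x-y\rangle\le\frac{\|x-y\|^2-\|x^+-y\|^2}{2\alpha}+\frac\alpha2\|v\|^2. \tag{24}$$

(i) Fix $y\in\mathcal X$. By (24), the mean of $\langle v_k,x_k-y\rangle$ is at most $LD/\sqrt{k_0}\le\varepsilon/2$. At a nonproductive step, the chosen constraint exceeds $3\varepsilon/4$, so this inner product exceeds $5\varepsilon/8$. Hence productive steps exist, and the mean over them is at most $\varepsilon/2$.

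At a productive step, all components of $g(x_k)$ are at most $\varepsilon$, and
$$f(y,x_k)\le-f(x_k,y)\le\langle v_k,x_k-y\rangle+\varepsilon/8.$$
Convexity of $g$ and of $f(y,\cdot)$ completes the proof.

(ii) The bound $LDT$ follows from Assumption 2. It implies the other bound unless $\tau(D+\Theta)\le TD$, which we now assume. There are then at most $2T/\tau$ windows, and $\|v_k\|\le\tau L$.

Apply (24) with $y=x^*_{k\tau}$, and sum separately over even and odd $k$. Changing the comparator from $y$ to $y'$ changes a squared distance by at most $2D\|y-y'\|$. Movement of the solution within windows costs at most $\tau L\Theta$, and rounding costs at most $2LD$. Thus
$$\mathcal R_{i,T}\le\frac{D^2+2D\Theta}\alpha+\alpha\tau TL^2+\tau L\Theta+2LD\le6L\sqrt{\tau TD(D+\Theta)}.$$

(iii) We use two known facts.

- For a continuous monotone bifunction that vanishes on the diagonal and is convex in its second argument, the resolvent (13) is everywhere defined, single-valued and firmly nonexpansive [22].
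- If $\mathcal T$ is nonexpansive with a fixed point $\mathbf s^*$, the Halpern iterates of Algorithm 3 satisfy $\|\mathbf s^k-\mathcal T\mathbf s^k\|\le2\|\mathbf s^0-\mathbf s^*\|/(k+1)$ [23].

Use the norm $\|\mathbf s\|^2=\frac1n\sum_i\|s_i\|^2$, and first consider one stationary piece without rounding. The solution $x^*$ minimizes $f(x^*,\cdot)$ on $\Omega$. Hence there are subgradients $v_i$ of $f_i(x^*,\cdot)$ at $x^*$ whose mean $\bar v$ satisfies $\langle\bar v,y-x^*\rangle\ge0$ on $\Omega$.

Put $s_i^*=x^*+(v_i-\bar v)/\lambda$. Then $J_i(s_i^*)=x^*$ and $\mathcal T\mathbf s^*=\mathbf s^*$. Nonexpansiveness gives $\|\mathbf s^k-\mathbf s^*\|\le\|\mathbf s^0-\mathbf s^*\|\le2D$.

Let $\mathbf x=J\mathbf s^k$ and $\mathbf u=\lambda(\mathbf s^k-\mathbf x)$, with block means $\bar x$ and $\bar u$. Since $I-J$ is nonexpansive, $\|\mathbf u\|\le3L$. The orthogonal decomposition
$$\mathbf s^k-\mathcal T\mathbf s^k=2(\mathbf x-\Pi\mathbf x)+2\Pi\mathbf u/\lambda$$
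gives $\|\mathbf x-\Pi\mathbf x\|\le2D/(k+1)$ and $\|\bar u\|\le2L/(k+1)$. By (13), $f_i(x_i,y)\ge\langle u_i,y-x_i\rangle$. Therefore, for all $y\in\Omega$,
$$-f(\bar x,y)\le(L+\|\mathbf u\|)\|\mathbf x-\Pi\mathbf x\|+D\|\bar u\|\le\frac{10LD}{k+1}.$$

Rounding perturbs each application of $\mathcal T$ by at most $2D/T^2$. By nonexpansiveness, the played point moves by at most $3D/T$. A restart delays the iteration by $\mathcal O(\tau)$ rounds, during which the gap is at most $LD$. This proves the bound for each round, and summation over the pieces proves the regret bound. □
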